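\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,enumitem}
\setlist[enumerate,1]{label=\normalfont(\Roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\hP}{\widehat{\mathbb P}}
\newcommand{\hX}{\widehat X}
\newcommand{\hx}{\widehat x}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K_c}
\newcommand{\fM}{\mathfrak M}
\newcommand{\Rbar}{\overline{\mathbb R}}
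\DeclareMathOperator{\Capa}{Cap}

\title{A Minimax Theorem for Convex Multistage Wasserstein\\ Distributionally Robust Optimization\\ under Well-Ordered Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a minimax theorem for multistage distributionally robust optimization over an optimal transport ball of positive radius on a Polish space. Some Borel non-anticipative policy has a worst-case loss equal to the supremum, over the ball, of the optimal values of the ordinary stochastic programs. The nominal distribution and the Borel transport cost are arbitrary, and the horizon may be infinite. The loss is nonnegative and Borel, and it is convex with compact sublevel sets in the decisions.
When decisions observe coordinates of the data in a cube, we determine all information structures for which the theorem holds for every such problem: the sets of observed coordinates must be well-ordered by inclusion.
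We obtain the corresponding theorem for finite-horizon causal transport balls with continuous additive costs, and the corresponding classification for causal $p$-Wasserstein balls, where partial observation can already create a duality gap.
\end{abstract}

\section{Introduction}

The subject of this paper is the robust policy problem
\begin{equation}\label{P}
\cU(\rho):=\inf_{h\in\cH}\ \sup_{\P\in\fM_\rho}\E_{X\sim\P}[\ell(X,h(X))],
\qquad \fM_\rho:=\{\P\in\mathcal P(\cX):\cK(\hP,\P)\le\rho\}.\tag{\textsf P}
\end{equation}
Here $X$ is the whole data path, $\hP$ is its nominal distribution, and
\[
\cK(\hP,\P)=\inf_{\gamma\in\Gamma(\hP,\P)}\E_{(\hX,X)\sim\gamma}[c(\hX,X)]
\]
is the optimal transport cost, the infimum being over couplings. A policy $h=(h_i)_{i\in I}\in\cH$ makes each decision $h_i$ a Borel function of the information available for that decision. In a multistage program, the decisions of stage $t$ depend on $X_1,\dots,X_t$.

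Duality for the inner supremum, with $h$ fixed, is well understood \cite{EK,BM,GK}. Zhang, Yang, and Gao \cite{ZYG} showed that it is equivalent to an interchangeability principle for supremum and expectation, so that on a Polish space it requires only measurability. Duality for the whole problem asks whether $\cU(\rho)$ equals
\begin{equation}\label{D}
\cL(\rho):=\sup_{\P\in\fM_\rho}V(\P),\qquad V(\P):=\inf_{h\in\cH}\E_{X\sim\P}[\ell(X,h(X))].\tag{\textsf D}
\end{equation}
Equality means that not knowing which distribution in the ball is the true one costs nothing in the worst case. It also means that ordinary stochastic programs give arbitrarily accurate lower bounds on the robust value. The usual tools do not decide this question. The ball need not be compact or dominated by one measure, and the Borel policies are not closed under pointwise convergence of nets, so neither side offers the compactness that classical minimax theorems need. The ball is also not rectangular, which rules out the usual Bellman recursion.

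We show that the answer is determined by the information structure. The loss is assumed to be nonnegative and Borel, and convex with compact sublevel sets in the decisions, and the radius is positive.
\begin{enumerate}
\item If information is well-ordered, as it is for a decision maker with perfect recall over a finite or infinite horizon, then $\cU(\rho)=\cL(\rho)$ and an optimal Borel policy exists. This holds for every Borel transport cost and every nominal distribution on a Polish space (Theorem~\ref{thm:main}).
\item For decisions that observe coordinates of a cube, well-ordering is also necessary. Every other information structure has a duality gap for some bounded Borel loss with decisions in $[0,1]$ (Theorem~\ref{thm:nec}).
\item For finite-horizon causal $p$-Wasserstein balls on a cube, the exact condition is stronger: the observed sets of coordinates must form a chain together with the past histories (Theorem~\ref{thm:causal}).
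\end{enumerate}
The proof separates two tasks. We first solve the problem with policies that need not be measurable, which is possible for every information structure. We then prove a selection theorem that makes a non-anticipative policy Borel. Table~\ref{tab} and the discussion at the end of Section~\ref{sec:main} relate this to earlier work.

\begin{table}[ht]
\centering
\caption{Minimax results over optimal transport balls}\label{tab}
\resizebox{\textwidth}{!}{
\begin{tabular}{l|ccccc}
\toprule
& \cite[Theorem 3]{ZYG} & \cite{SADK} & \cite{PJ,FN} & \cite{GJK1,GJK2} & This paper\\
\midrule
Decision & parameter in a & finite-dimensional & one binary & one multiclass & countably many\\
& compact set & vector & classifier & classifier & decision rules\\
Cost & measurable, with & lower & $\infty$-Wasserstein & lower semi-continuous, & Borel\\
& interchangeability & semi-continuous & & with compactness & \\
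Loss & convex, measurable & convex, semi-continuous & $0$--$1$ or & $0$--$1$ & convex, inf-compact,\\
& in the data & in the data & margin-based & & Borel in the data\\
\bottomrule
\end{tabular}}
\end{table}

Section~\ref{sec:main} proves the minimax theorem, and Section~\ref{sec:info} treats the necessity of well-ordering. Section~\ref{sec:ex} contains examples, including nonconvex problems with randomized policies. Section~\ref{sec:ext} turns to causal transport and risk aversion, and Section~\ref{sec:concl} concludes. Deferred proofs are in the appendices.

\section{Model Formulation and Main Result}\label{sec:main}

\subsection{Main Assumptions}

\textbf{Notation.} Let $I$ be a countable set of scalar decisions. Write $\Rbar=[-\infty,\infty]$, and give $\R^I$ and $\Rbar^I$ the product topologies. Decision $i$ observes $o_i(x)$, where $o_i$ is a Borel map from $\cX$ to a Polish space $\cY_i$. A \emph{free policy} is a map $h(x)=(g_i(o_i(x)))_{i\in I}$ with arbitrary functions $g_i:\cY_i\to\R$. It is a \emph{Borel policy} if every $g_i$ is Borel, and $\cH$ is the set of Borel policies. A policy is called \emph{extended} if the $g_i$ may take values in $\Rbar$. A vector decision is a group of scalar decisions with the same observation.

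The soft-penalty counterpart of \eqref{D} is, for $\lambda\ge0$,
\begin{equation}\label{Dsoft}
D(\lambda):=\sup\big\{V(\P)-\lambda\E_\gamma[c]:\ \P\in\mathcal P(\cX),\ \gamma\in\Gamma(\hP,\P),\ \E_\gamma[c]<\infty\big\}.\tag{\textsf{D-soft}}
\end{equation}
The standard results that we use are stated in Appendix~\ref{app:aux} as (F1)--(F5).

\begin{assumption}\label{ass}
The space $\cX$ is Polish and $\hP\in\mathcal P(\cX)$. The cost $c:\cX\times\cX\to[0,\infty]$ is Borel and vanishes on the diagonal. The loss $\ell:\cX\times\R^I\to[0,\infty]$ is Borel. For each $x$, the function $\ell(x,\cdot)$ is convex and $\{a:\ell(x,a)\le r\}$ is compact for every real $r$.
\end{assumption}

The value $\ell=\infty$ encodes constraints. No uniformity in $x$ is required.

\begin{definition}\label{def:wo}
The observations are \emph{well-ordered} if they have the form $o_i=(p_i,q_i)$, where $q_i$ takes values in $\N$ and the maps $p_i$ have the following property: every nonempty $I'\subset I$ contains an $i$ such that $p_i$ is a function of $p_j$ for all $j\in I'$.
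\end{definition}

In the basic case the $q_i$ are constant, and the decisions of stage $t=0,1,2,\dots$ observe the first $t$ terms of a sequence of signals. The maps $q_i$ allow each decision an additional private signal with countably many values.

The passage between hard and soft constraints is the one-dimensional argument of \cite{ZYG}.

\begin{lemma}\label{lem:conc}
Under Assumption~\ref{ass}, if $\rho>0$ and $\cL(\rho)<\infty$, then $\lambda\rho+D(\lambda)\le\cL(\rho)$ for some $\lambda\ge0$.
\end{lemma}

\begin{proof}
The function $V$ is concave, being an infimum of affine functions. Mixing couplings shows that $\cL$ is concave on $[0,\infty)$. It is nonnegative, nondecreasing, and finite at $\rho>0$, so it is finite everywhere and has a supergradient $\lambda\ge0$ at $\rho$. For $\P,\gamma$ as in \eqref{Dsoft}, we get $V(\P)\le\cL(\E_\gamma[c])\le\cL(\rho)+\lambda(\E_\gamma[c]-\rho)$.
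\end{proof}

\subsection{Main Result and its Proof}

For $h\in\cH$ and $\lambda\ge0$, put
\[
\mathcal G(h,\lambda):=\E_{\hX\sim\hP}\Big[\sup_{x:\,c(\hX,x)<\infty}\big\{\ell(x,h(x))-\lambda c(\hX,x)\big\}\Big].
\]
The integrand is nonnegative and its strict superlevel sets are analytic, so the expectation is defined.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and the observations are well-ordered. Then $D(\lambda)=\min_{h\in\cH}\mathcal G(h,\lambda)$ for every $\lambda\ge0$, and for every $\rho>0$,
\begin{equation}\label{M}
\min_{h\in\cH}\ \sup_{\P\in\fM_\rho}\E_\P[\ell(X,h(X))]
=\sup_{\P\in\fM_\rho}\ \inf_{h\in\cH}\E_\P[\ell(X,h(X))].\tag{\textsf M}
\end{equation}
The common value, which may be infinite, equals $\min_{h\in\cH,\,\lambda\ge0}\{\lambda\rho+\mathcal G(h,\lambda)\}$.
\end{theorem}

\begin{remark}[Wasserstein balls of every order]
The cost $c=d^p$ gives the $p$-Wasserstein ball. The $\infty$-Wasserstein ball of radius $r$ is obtained with $c=0$ on $\{d\le r\}$ and $c=\infty$ elsewhere, because the infimum defining that distance is attained on a Polish space \cite[proof of Theorem 2]{ZYG}. With no decisions, the last formula in Theorem~\ref{thm:main} is the duality of \cite{ZYG} for nonnegative losses on Polish spaces.
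\end{remark}

\begin{remark}[The assumptions on the loss]
Neither convexity nor compactness can be removed, even for one decision that observes nothing and $c\equiv0$. If $x,a\in\{0,1\}$ and $\ell=\mathbf 1\{a\ne x\}$, then $\cU=1$ and $\cL=1/2$. If $x\in\{1,2,\dots\}$, $a\in\R$, and $\ell=(1-a/x)_+$, then $\cU=1$ and $\cL=0$.
\end{remark}

The theorem follows from two propositions. The first makes no assumption on the observations, and the second uses neither convexity nor probability.

\begin{proposition}[Pathwise bound]\label{prop:pot}
Suppose that Assumption~\ref{ass} holds, $\lambda\ge0$, and $D(\lambda)<\infty$. Then there are a Borel function $\varphi:\cX\to[0,\infty]$ with $\E_{\hP}[\varphi]\le D(\lambda)$ and a free policy $h$ such that
\begin{equation}\label{path}
\ell(x,h(x))\le\varphi(\hx)+\lambda c(\hx,x)\qquad\text{whenever }c(\hx,x)<\infty.
\end{equation}
\end{proposition}

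\begin{proposition}[Non-anticipative Borel selection]\label{prop:sel}
Suppose that the observations are well-ordered. Let $W$ be a standard Borel space, let $\xi:W\to\cX$ be Borel, and let $C\subset W\times\Rbar^I$ be a Borel set with compact sections $C_w$. If some extended free policy satisfies $h(\xi(w))\in C_w$ for all $w\in W$, then some extended Borel policy does.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $h\in\cH$ and $\gamma\in\Gamma(\hP,\P)$ has finite cost, then $\E_\P[\ell(X,h(X))]\le\mathcal G(h,\lambda)+\lambda\E_\gamma[c]$. Hence
\begin{equation}\label{weak}
D(\lambda)\le\mathcal G(h,\lambda),\qquad
\cL(\rho)\le\sup_{\P\in\fM_\rho}\E_\P[\ell(X,h(X))]\le\lambda\rho+\mathcal G(h,\lambda).
\end{equation}
This settles the first assertion when $D(\lambda)=\infty$ and the others when $\cL(\rho)=\infty$.

Suppose $D(\lambda)<\infty$, and take $\varphi$ from Proposition~\ref{prop:pot}. Apply Proposition~\ref{prop:sel} with
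\begin{gather*}
W=\{(\hx,x):\varphi(\hx)<\infty,\ c(\hx,x)<\infty\},\qquad \xi(\hx,x)=x,\\
C_{(\hx,x)}=\{a\in\R^I:\ell(x,a)\le\varphi(\hx)+\lambda c(\hx,x)\}.
\end{gather*}
In the resulting policy, replace infinite values by $0$. This changes nothing on $\xi(W)$, so we obtain $h\in\cH$ satisfying \eqref{path}. Therefore $\mathcal G(h,\lambda)\le\E_{\hP}[\varphi]\le D(\lambda)$, which proves the first assertion. If $\cL(\rho)<\infty$, choose $\lambda$ by Lemma~\ref{lem:conc} and then $h$ as above. All inequalities in \eqref{weak} become equalities.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pot}]
\emph{Step 1: Regularization.} Let $I_1\subset I_2\subset\cdots$ be finite sets with union $I$, and write $\|a\|_k=\sum_{i\in I_k}|a_i|$. Define
\[
\ell_k(x,a)=\min_{b\in\R^I}\{\ell(x,b)+k\|a-b\|_k\},
\]
except that $\ell_k(x,a)=k+\|a\|_k$ when $\ell(x,\cdot)\equiv\infty$. By (F1), the exceptional $x$ form a Borel set and $\ell_k(\cdot,a)$ is Borel. The function $\ell_k(x,\cdot)$ depends only on the coordinates in $I_k$. It is finite, nonnegative, convex, and $k$-Lipschitz for $\|\cdot\|_k$, and it tends to infinity with $\|a\|_k$. Moreover $\sup_k\ell_k=\ell$. Indeed, $\ell_k\le\ell$. If $\sup_k\ell_k(x,a)=r<\infty$, the minimizers $b$ lie in the closed set $\{\ell(x,\cdot)\le r\}$ and converge to $a$.

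Let $W$ be the set of triples $w=(\hx,x,k)$ with $c(\hx,x)<\infty$, and put
\[
G_w(a)=\ell_k(x,a)-\lambda c(\hx,x).
\]
By (F3), give $W$ a complete separable metric, with the same Borel sets, for which $\hx$, $k$, $c(\hx,x)$, all $o_i(x)$, and all $\ell_k(x,a)$ with $a$ rational and finitely supported are continuous functions of $w$. The Lipschitz bound then makes $(w,a)\mapsto G_w(a)$ continuous.

\emph{Step 2: A set function.} Say that $(\varphi,h)$ \emph{covers} $S\subset W$ if $\varphi:\cX\to[0,\infty]$ is Borel, $h$ is a free policy, and $G_w(h(x))\le\varphi(\hx)$ for every $w\in S$. Let $\Capa(S)$ be the infimum of $\E_{\hP}[\varphi]$ over covers of $S$. We claim that
\begin{equation}\label{up}
S_n\uparrow S\ \text{ and }\ \sup_n\Capa(S_n)\le t<\infty
\quad\Longrightarrow\quad S\text{ has a cover with }\E_{\hP}[\varphi]\le t.
\end{equation}
Take covers $(\varphi_n,h_n)$ of $S_n$ with $\E_{\hP}[\varphi_n]\le t+1/n$. A convex combination of the pairs with indices at least $n$ has the same two properties. By (F4), we may thus assume that $\varphi_n$ converges $\hP$-a.s. Set $\varphi=\limsup_n\varphi_n$ at every point. Fatou's lemma gives $\E_{\hP}[\varphi]\le t$.

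Write $h_{n,i}=g_{n,i}\circ o_i$ and fix a free ultrafilter on $\N$. Let $g_i(y)$ be the ultrafilter limit of $(g_{n,i}(y))_n$ if this sequence is bounded, and $0$ otherwise. This defines a free policy $h$. Let $w\in S$ with $\varphi(\hx)<\infty$. Then $\limsup_nG_w(h_n(x))\le\varphi(\hx)$, so $\|h_n(x)\|_k$ is bounded. Continuity of $G_w$ gives $G_w(h(x))\le\varphi(\hx)$. This proves \eqref{up}.

A cover of $W$ satisfies \eqref{path}. By \eqref{up} with $S_n=W$, it suffices to show $\Capa(W)\le D(\lambda)$. Suppose instead that $D(\lambda)<t<\Capa(W)$.

\emph{Step 3: Reduction to a compact set.} For each $n$, the space $W$ is a countable union of closed sets of diameter at most $1/n$. By \eqref{up}, we can successively choose closed sets $F_1\supset F_2\supset\cdots$ with $\Capa(F_n)>t$, each $F_n$ being contained in finitely many such sets. The set $K=\bigcap_nF_n$ is compact. Any sequence $w_n\in F_n$ has a Cauchy subsequence, whose limit lies in $K$. Hence every open set $O\supset K$ contains some $F_n$, and
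\begin{equation}\label{open}
\Capa(O)>t\qquad\text{for every open }O\supset K.
\end{equation}
We also need a constant $R$ such that
\begin{equation}\label{coer}
\|a\|_k\le R\,(1+\ell(x,a))\qquad\text{for all }(\hx,x,k)\in K,\ a\in\R^I.
\end{equation}
Each point of $K$ has a neighborhood on which $k$ is constant and $G_w(a)\ge G_w(0)+1$ on some fixed sphere $\|a\|_k=R$. Outside the sphere, convexity gives $\|a\|_k/R\le G_w(a)-G_w(0)\le\ell(x,a)$. A finite subcover yields \eqref{coer}.

\emph{Step 4: The compact problem.} Let $\mathcal M$ be the set of nonnegative measures on $K$ whose $\hx$-marginal is at most $\hP$. It is convex and weakly compact. Let $\cH_0$ be the convex set of policies with all $g_i$ bounded and continuous.

Fix $\mu\in\mathcal M$. Complete its $(\hx,x)$-marginal to a coupling $\gamma\in\Gamma(\hP,\P)$ by placing the unused part of $\hP$ on the diagonal. Then $\E_\gamma[c]=\int c\,d\mu<\infty$, and so $V(\P)<\infty$. Let $h\in\cH$ have finite expected loss under $\P$. Since $0\le\ell_k\le\ell$,
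\[
\int G_w(h(x))\,d\mu\le\E_\P[\ell(X,h(X))]-\lambda\E_\gamma[c].
\]
Only finitely many decisions enter the left side, because $k$ is bounded on $K$. By \eqref{coer}, $g_i$ is integrable under the image by $o_i$ of the restriction of $\mu$ to $\{w:i\in I_k\}$. Approximate each $g_i$ in that $L^1$ space by bounded continuous functions, and use the Lipschitz bound. We obtain
\[
\inf_{h\in\cH_0}\int G_w(h(x))\,d\mu\le V(\P)-\lambda\E_\gamma[c]\le D(\lambda).
\]
By (F5), some $h\in\cH_0$ satisfies $\max_{\mu\in\mathcal M}\int G_w(h(x))\,d\mu<t$. Define
\[
\Phi(\hx)=\max\big(\{0\}\cup\{G_w(h(x)):w=(\hx,x,k)\in K\}\big).
\]
This function is bounded and upper semi-continuous, since $K$ is compact. On $\{\Phi>0\}$, (F1) gives a Borel choice of maximizer. The image under this choice of the restriction of $\hP$ to $\{\Phi>0\}$ belongs to $\mathcal M$, so $\E_{\hP}[\Phi]<t$. There is therefore a bounded continuous $\varphi>\Phi$ with $\E_{\hP}[\varphi]<t$. The pair $(\varphi,h)$ covers the open set $\{w:G_w(h(x))<\varphi(\hx)\}$, which contains $K$. This contradicts \eqref{open}.
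\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sel}]
We first remove the private signals. Replace decision $i$ by decisions $(i,n)$, $n\in\N$, which observe $p_i$ and prescribe the action to take when $q_i=n$. The constraint for $w$ becomes $(a_{i,q_i(\xi(w))})_i\in C_w$, which is again Borel with compact sections. So we may assume $o_i=p_i$. By repeatedly removing an element given by Definition~\ref{def:wo}, we identify $I$ with a countable ordinal $\alpha$ such that $o_i$ is a function of $o_j$ whenever $i<j$.

View extended free policies as points $g=(g_j)$ of the compact space $\Pi=\prod_j\Rbar^{\cY_j}$. Each constraint $h(\xi(w))\in C_w$ defines a closed subset of $\Pi$. We construct Borel functions $g_j^*$ by transfinite recursion so that, for each $i\le\alpha$, the closed set
\[
\Pi_i=\{g\in\Pi:\ g\text{ satisfies all constraints, and }g_j=g^*_j\text{ for all }j<i\}
\]
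is nonempty. For $i=\alpha$ this is the conclusion, and for $i=0$ it is the hypothesis. At limit ordinals it follows from compactness. Suppose that $i<\alpha$ and $\Pi_i\ne\varnothing$. For $y\in\cY_i$, the set $A_y=\{g_i(y):g\in\Pi_i\}$ is nonempty and compact.

\emph{Step 1: For nonempty closed $F\subset\Rbar$, the set $N_F=\{y:A_y\cap F=\varnothing\}$ is analytic.}
By compactness of $\Pi$, we have $y\in N_F$ exactly when finitely many constraints $w_1,\dots,w_n$ are incompatible with the requirements $g_i(y)\in F$ and $g_j=g_j^*$ for $j<i$. Write $x_r=\xi(w_r)$. Compatibility means that there are $a^r\in C_{w_r}$, $1\le r\le n$, with
\begin{align*}
a^r_j&=a^s_j &&\text{whenever }o_j(x_r)=o_j(x_s),\\
a^r_j&=g_j^*(o_j(x_r)) &&\text{whenever }j<i,\\
a^r_i&\in F &&\text{whenever }o_i(x_r)=y.
\end{align*}
These countably many conditions define a Borel set whose sections in $(a^1,\dots,a^n)$ are compact. By (F1), compatibility is a Borel property of $(y,w_1,\dots,w_n)$. Thus $N_F$ is a countable union of projections of Borel sets.

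\emph{Step 2: There is a Borel $g_i^*$ with $g_i^*(y)\in A_y$ for all $y$.}
Identify $\Rbar$ with $[0,1]$. Suppose that $B$ is Borel and $A_y$ meets the closed interval $F$ for all $y\in B$. Let $F_0,F_1$ be the closed halves of $F$. The analytic sets $B\cap N_{F_0}$ and $B\cap N_{F_1}$ are disjoint. By (F2), $B$ splits into Borel sets $B_0,B_1$ such that $A_y$ meets $F_r$ for $y\in B_r$. Start from $B=\cY_i$ and $F=[0,1]$, and repeat. The intervals assigned to $y$ shrink to a point $g_i^*(y)$. This point is a Borel function of $y$ and lies in the closed set $A_y$.

\emph{Step 3: Pasting.}
For each $y$, choose a policy $h^y$ in $\Pi_i$ whose $i$th rule takes the value $g_i^*(y)$ at $y$. Set
\[
h(x)=h^{o_i(x)}(x).
\]
Each constraint involves a single point $x$, so $h$ satisfies all constraints. For $j\le i$, we have $h_j=g_j^*\circ o_j$. For $j>i$, the observation $o_j(x)$ determines $o_i(x)$, and hence determines $h_j(x)$. Thus $h$ is an extended free policy, and $\Pi_{i+1}\ne\varnothing$.
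\end{proof}

We now place the argument in the literature. When the decision does not depend on the data, classical minimax theorems apply, as in \cite[Theorem 3]{ZYG} and \cite{SADK}. The closest results for decision rules concern a single classifier \cite{PJ,FN,GJK1,GJK2}. They use the form of the classification loss and topological assumptions on the cost, and in several cases they also produce a worst-case distribution, which need not exist in our setting. The multistage minimax theorem of \cite{TIKK} concerns linear-quadratic control with Gaussian nominal noise and a different ambiguity set, which imposes independence across stages.

Treating the optimal value as a capacity, as in Proposition~\ref{prop:pot}, is Kellerer's method for transport duality with measurable costs \cite{Kel}. Its combination with convergent convex combinations of potentials appears, for example, in \cite{BNT}. In Proposition~\ref{prop:sel}, the halving step is a classical use of the separation theorem, and prescriptions for private signals are familiar from decentralized control \cite{NMT}. The additional ingredients are the use of non-measurable policies, which restores compactness, and the recursion that makes one decision Borel at a time while keeping all later decisions feasible.

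\section{Discussion on the Information Structure}\label{sec:info}

Well-ordering entered only through Proposition~\ref{prop:sel}. We now show that it cannot be weakened when decisions observe coordinates. Let $J$ be countable, let $\cX=[0,1]^J$, and let $\cS$ be a family of subsets of $J$. An \emph{$\cS$-problem} is an instance of Assumption~\ref{ass} in which each decision observes $(x_j)_{j\in S}$ for some $S\in\cS$. Several decisions may use the same $S$.

\begin{theorem}\label{thm:nec}
The identity \eqref{M} holds for all $\cS$-problems and all $\rho>0$ if and only if $\cS$ is well-ordered by inclusion. If it is not, there is a loss, with decisions restricted to $[0,1]$ and values in $[0,3]$, such that for every $\hP$, every Borel cost with $0<\sup c<\infty$, and every $\rho>0$,
\[
\cL(\rho)=0,\qquad \cU(\rho)\ge\frac1{15}\min\Big\{1,\frac{\rho}{\sup c}\Big\}.
\]
\end{theorem}

A family fails to be well-ordered if it contains two incomparable sets, as with decentralized decisions or forgetting. It also fails if it contains an infinite decreasing chain, as with an infinite past or a dense set of decision times. Thus perfect recall alone does not suffice.

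Both cases come from one system of linear equations. Its construction adapts the graph $G_0$ of Kechris, Solecki, and Todorcevic \cite{KST}. Let $m_n=2$ for odd $n$ and $m_n=3$ for even $n$, and let $\Omega=\prod_{n\ge1}\{1,\dots,m_n\}$. Choose strings $s_n\in\prod_{k<n}\{1,\dots,m_k\}$ such that every finite initial string is a prefix of some $s_n$ with $n$ odd and of some $s_n$ with $n$ even. An \emph{edge of level $n$} is a pair $e=(n,y)$ with $y\in\prod_{k>n}\{1,\dots,m_k\}$. Its vertices are the concatenations $v_r(e)=s_n\,r\,y\in\Omega$ for $1\le r\le m_n$, and its equation is
\begin{equation}\label{edge}
\sum_{r=1}^{m_n}u(v_r(e))=1.
\end{equation}

\begin{lemma}\label{lem:forest}
For each $N$, some continuous $u_N:\Omega\to[0,1]$ satisfies \eqref{edge} on all edges of level at most $N$. In contrast, every Borel $u:\Omega\to\R$ satisfies
\[
\sup_e\Big|\sum_ru(v_r(e))-1\Big|\ge\frac15.
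\]
\end{lemma}

\begin{proof}
We show by induction that the equations of level at most $N$ have a $[0,1]$-valued solution that depends on the first $N$ digits and takes any prescribed value in $[0,1]$ at any one string of length $N$. This is clear for $N=0$. Suppose the value is prescribed at a string $s\,r$ of length $N$. Equations of level below $N$ only link strings with the same last digit. On the strings ending in $r$, use a solution with the prescribed value at $s$, and let $\tau$ be its value at $s_N$. For each other last digit, use a solution with value $(1-\tau)/(m_N-1)$ at $s_N$. The equation of level $N$ then holds too.

Now let $u$ be Borel and $\epsilon>0$. For some $t$, the set $B=\{|u-t|\le\epsilon\}$ is nonmeager, so it is comeager in the cylinder of some string $s$. If $s_n$ extends $s$, then for comeager many $y$ all vertices of $(n,y)$ lie in $B$. Using one odd and one even $n$, the supremum is at least $\max\{|2t-1|,|3t-1|\}-3\epsilon\ge\frac15-3\epsilon$.
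\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Sufficiency is Theorem~\ref{thm:main}. For necessity, certain points $x$ will encode an edge $e$ together with one of its vertices $v=v_r(e)$. A decision $a$ will observe the vertex, and a triple of decisions $b$ will observe the edge.

\emph{Case 1: $S,S'\in\cS$ are incomparable.} Choose $j\in S\setminus S'$ and $j'\in S'\setminus S$. Identify $\Omega$ and the set of edges with Borel subsets of $[0,1]$. The point $x$ encodes $(e,r)$ if $x_j=v_r(e)$ and $x_{j'}=e$. Let $a$ observe $S$ and let $b$ observe $S'$.

\emph{Case 2: $\cS$ contains $S_0\supsetneq S_1\supsetneq\cdots$.} Choose $j_n\in S_n\setminus S_{n+1}$. The point $x$ encodes $(e,r)$, where $e$ has level $n$, if $x_{j_0}=1/n$ and $(3x_{j_k})_{k\ge1}=v_r(e)$. Let $a$ observe $S_1$. For each $n\ge1$, let a triple $b^n$ observe $S_{n+1}$, which contains $j_k$ exactly when $k>n$. At a point encoding an edge of level $n$, write $b=b^n$.

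In both cases, let $\ell=\infty$ if some decision is outside $[0,1]$. Otherwise let
\[
\ell=|a-b_r|+\Big|\sum_{q=1}^{m_n}b_q-1\Big|
\]
if $x$ encodes $(e,r)$ with $e$ of level $n$, and let $\ell=0$ if $x$ encodes nothing. Assumption~\ref{ass} holds.

The rules $a=u_N(v)$ and $b_q=u_N(v_q(e))$, set to $0$ where undefined, form a Borel policy. Its loss vanishes except at points that encode an edge of level above $N$. By dominated convergence, $V(\P)=0$ for every $\P$.

Conversely, suppose that a Borel policy has loss at most $\eta$ at every point. Set all coordinates not used in the encoding to $0$. Then $a=u(v)$ is a Borel function of the vertex alone, and $b$ is a function of the edge alone. For every edge,
\[
\Big|\sum_ru(v_r(e))-1\Big|\le\sum_r|u(v_r(e))-b_r(e)|+\Big|\sum_rb_r(e)-1\Big|\le3\eta.
\]
Lemma~\ref{lem:forest} gives $\eta\ge1/15$. Finally, $(1-\theta)\hP+\theta\delta_x\in\fM_\rho$ for every $x$ when $\theta=\min\{1,\rho/\sup c\}$. This proves the bound on $\cU(\rho)$.
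\end{proof}

Related obstructions to measurable strategies are known in statistics \cite{Bla} and for equilibria of Bayesian games \cite{HL}.

In stochastic control, difficulties with Borel policies are usually removed by allowing universally measurable ones \cite{BS}. Here that remedy depends on the axioms of set theory. A \emph{medial limit} is a universally measurable, finitely additive probability on the subsets of $\N$ that vanishes on singletons. Medial limits exist under the continuum hypothesis \cite{Mey}, and their nonexistence is consistent with ZFC \cite{Lar}. They were used for robust optimization in \cite{BCK}.

\begin{proposition}\label{prop:med}
Allow the rules $g_i$ to be universally measurable. If a medial limit exists, then \eqref{M} holds under Assumption~\ref{ass} for all observations and all $\rho>0$. Conversely, suppose that $\cU(1)=\cL(1)$ for all $\{\{1\},\{2\}\}$-problems on $[0,1]^2$ with the Euclidean cost and $\hP=\delta_0$. Then a medial limit exists.
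\end{proposition}

The proof is in Appendix~\ref{app:med}. Thus, if ZFC is consistent, it does not decide the minimax theorem with universally measurable policies for two decision makers who each see one coordinate. Our three theorems use no additional axiom.

\section{Examples}\label{sec:ex}

In each example the nominal distribution and the Borel transport cost on the path space are arbitrary, $\rho>0$, and the horizon may be finite or infinite.

\begin{example}[Multistage convex programming]
Let $\cX=\prod_t\cX_t$ with Polish factors, and let $a_t\in\R^{d_t}$ observe $x_{\le t}=(x_1,\dots,x_t)$. Let $\ell(x,a)=\sum_tf_t(a_{\le t},x_{\le t})$, where each $f_t$ is Borel with values in $[0,\infty]$, and is convex and lower semi-continuous in $a_{\le t}$. Suppose that along each path the constraints confine each $a_t$ to a bounded set. Theorem~\ref{thm:main} applies. In particular, if the stochastic program has value at most $v<\infty$ for each $\P\in\fM_\rho$, then a single Borel policy is almost surely feasible and has expected cost at most $v$ under all of them. No recourse condition, moment condition, or stagewise independence is needed. The ambiguity here is one ball of path laws, whereas \cite[Example 5]{ZYG} uses a separate ball at each stage.
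\end{example}

\begin{example}[Filtering]\label{ex:filter}
Let $x=(s_t,y_t)_t$ consist of hidden states $s_t\in\R^d$ and signals $y_t$ in Polish spaces. The estimate $a_t$ observes $y_{\le t}$, and $\ell(x,a)=\sum_t\beta_t|a_t-s_t|^2$ with $\beta_t>0$. By Theorem~\ref{thm:main}, a Borel minimax filter exists. Its worst-case error is the supremum over the ball of the errors of the Bayes filters. The nominal model need not be linear, Gaussian, or Markov.
\end{example}

\begin{example}[Nonconvex programs and optimal stopping]
Let the action at stage $t$ lie in a compact metric space $A_t$, and let $A=\prod_tA_t$. Let $f:\cX\times A\to[0,\infty]$ be Borel, and lower semi-continuous in the actions. A randomized policy $\pi$ draws the action at stage $t$ from a Borel kernel given $x_{\le t}$ and the earlier actions. Then
\begin{equation}\label{rand}
\min_\pi\ \sup_{\P\in\fM_\rho}\E_{\P,\pi}[f]=\sup_{\P\in\fM_\rho}V_f(\P),
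\end{equation}
where $V_f(\P)$ is the optimal value under $\P$ over deterministic non-anticipative Borel policies.

To see this, take a dense sequence $(\psi_{t,k})_k$ in $C(A_1\times\dots\times A_t)$ for each $t$. The map $M(\nu)=(\int\psi_{t,k}\,d\nu)_{t,k}$ is an affine homeomorphism of $\mathcal P(A)$ onto a compact convex set. Let decision $(t,k)$ observe $x_{\le t}$. Put $\ell(x,M(\nu))=\int f(x,\cdot)\,d\nu$, and $\ell=\infty$ off the range of $M$. Assumption~\ref{ass} holds and $V\le V_f$. Let $h$ be optimal in \eqref{M}. Whenever its stage-$t$ block represents a law of the first $t$ actions, disintegrate that law with respect to the first $t-1$ actions, in a jointly Borel way \cite[Proposition 7.27]{BS}. Otherwise use a fixed action. The resulting $\pi$ has action law $M^{-1}(h(x))$ wherever $\ell(x,h(x))<\infty$. So its worst-case loss is at most the right side of \eqref{rand}. The reverse inequality holds for every $\pi$, since a randomized policy is a mixture of deterministic ones.
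\end{example}

\section{Extensions}\label{sec:ext}

\subsection{Causal Transport}

An ordinary coupling may use the future of the nominal path to perturb its present. Causal transport forbids this \cite{BBLZ}. Duality for the worst-case expectation over causal balls is studied in \cite{YZCGH,Jia}.

Let $\cX=\cX_1\times\dots\times\cX_T$ with Polish factors and $T<\infty$. For $0\le t<T$, let $\kappa_t(z,\cdot)$ be a Borel version of the nominal law of $\hX_{\le t+1}$ given $\hX_{\le t}=z$. A coupling is \emph{causal} if, for each such $t$, the conditional law of $\hX_{\le t+1}$ given $(\hX_{\le t},X_{\le t})$ is $\kappa_t(\hX_{\le t},\cdot)$. Causal couplings with first marginal $\hP$ form a convex set. The \emph{causal ball} is defined like $\fM_\rho$, using only causal couplings.

\begin{theorem}\label{thm:causal}
Consider \eqref{M} with the causal ball in place of $\fM_\rho$.
\begin{enumerate}
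\item Suppose that Assumption~\ref{ass} holds and $c(\hx,x)=\sum_tc_t(\hx_t,x_t)$ with continuous $c_t:\cX_t\times\cX_t\to[0,\infty)$. Suppose that the observations, together with the maps $x\mapsto x_{\le t}$ for $1\le t<T$, are well-ordered. Then \eqref{M} holds for every $\rho>0$.
\item Let $\cX=[0,1]^J$ with $J$ finite, and let $J_t\subset J$ be the set of coordinates of the first $t$ stages. Let $c(\hx,x)=\sum_j|\hx_j-x_j|^p$ with $1\le p<\infty$. Then \eqref{M} holds for all $\cS$-problems with this cost and all $\rho>0$ if and only if $\cS\cup\{J_1,\dots,J_{T-1}\}$ is a chain under inclusion.
\item The assumption on the cost in \textup{(I)} cannot be dropped. There is a duality gap for $T=3$, one decision that observes $x_{\le2}$, and a Borel cost with values in $\{0,\infty\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:causal}. For (I), we treat the adversary's continuation values as extra decisions that observe the past, and apply Proposition~\ref{prop:sel}. This explains why the past histories enter the condition. Part (II) shows that the two kinds of ball behave differently under partial observation. A hidden state is harmless for the ordinary ball, as in Example~\ref{ex:filter}. For the causal ball, a single decision that sees $x_2$ but not $x_1$ can have a gap.

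\subsection{Risk-averse Optimization}

Let $\beta\in(0,1)$. For a nonnegative loss $Z$, the conditional value-at-risk is $\mathrm{CVaR}^\P_\beta(Z)=\inf_{\alpha\ge0}\E_\P[\alpha+\beta^{-1}(Z-\alpha)_+]$. Add $\alpha\ge0$ as a decision that observes nothing. The new loss $\alpha+\beta^{-1}(\ell-\alpha)_+$ is convex, lower semi-continuous, and at least $\max\{\alpha,\ell\}$, so it satisfies Assumption~\ref{ass}. Under the hypotheses of Theorem~\ref{thm:main}, an optimal pair $(\alpha,h)$ for this loss gives
\[
\min_{h\in\cH}\ \sup_{\P\in\fM_\rho}\mathrm{CVaR}^\P_\beta\big(\ell(X,h(X))\big)
=\sup_{\P\in\fM_\rho}\ \inf_{h\in\cH}\mathrm{CVaR}^\P_\beta\big(\ell(X,h(X))\big).
\]
The same holds for causal balls under the hypotheses of Theorem~\ref{thm:causal}(I). We do not need the assumption of \cite[Theorem 3]{ZYG} that one compact set contains an optimal $\alpha$ for every distribution in the ball.

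\section{Concluding Remarks}\label{sec:concl}

For nonnegative convex losses with compact sublevel sets and well-ordered information, the whole robust policy problem has a dual under the same measurability conditions as its inner problem on a Polish space. Our classifications show that the conditions on information are exact for observations of coordinates. The counterexamples use losses that are discontinuous in the data, so they do not exclude minimax theorems for other information structures under continuity assumptions. We leave open the classification for general Borel observation maps and the case of causal balls with an infinite horizon.

\appendix

\section{Auxiliary Results}\label{app:aux}

\begin{enumerate}[label=(F\arabic*)]
\item \cite[Theorem 28.8]{Kec} Let $W$ be standard Borel and $Y$ Polish. If $B\subset W\times Y$ is Borel with compact sections $B_w$, then its projection to $W$ is Borel, and $B$ contains the graph of a Borel map defined on that projection.
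\item \cite[Theorem 14.7]{Kec} Two disjoint analytic subsets of a standard Borel space are separated by a Borel set.
\item \cite[Section 13]{Kec} A Borel subset of a Polish space has a finer Polish topology with the same Borel sets. This topology can be chosen to make countably many given Borel maps into Polish spaces continuous.
\item \cite[Lemma A1.1]{DS} For almost surely finite nonnegative random variables $Z_n$, there are finite convex combinations of $Z_n,Z_{n+1},\dots$ that converge almost surely in $[0,\infty]$ as $n\to\infty$.
\item \cite{Fan} Let $\mathcal M$ be a nonempty compact convex subset of a Hausdorff topological vector space and $H$ a nonempty convex set. If $F:H\times\mathcal M\to\R$ is convex in the first variable, and concave and continuous in the second, then $\inf_H\max_{\mathcal M}F=\max_{\mathcal M}\inf_HF$.
\end{enumerate}

\section{Proof of Proposition~\ref{prop:med}}\label{app:med}

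The value $V(\P)$ is unchanged, because a universally measurable rule agrees almost surely with a Borel rule.

Let $\mathfrak m$ be a medial limit. Repeat the proof of Proposition~\ref{prop:pot} with universally measurable policies in the definition of a cover. In Step 2, replace the ultrafilter limit of a bounded sequence by its integral against $\mathfrak m$. This integral is a limit of finite sums of $\mathfrak m$-measures of level sets. It is therefore a universally measurable function of the sequence, and compositions of universally measurable maps are universally measurable. The integral of a bounded sequence in $\R^{I_k}$ lies in the closed convex hull of each tail. Convexity thus gives $G_w(h(x))\le\limsup_nG_w(h_n(x))$, as required for \eqref{up}. The other steps are unchanged. We obtain a universally measurable policy satisfying \eqref{path}. Integrating \eqref{path}, with $\lambda$ from Lemma~\ref{lem:conc}, gives \eqref{M}.

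For the converse, consider the following equations for a function $u$ on the subsets of $\N$:
\[
u(A)+u(B)=u(A\cup B)\quad(A\cap B=\varnothing),\qquad u(\N)=1,\qquad u(\{n\})=0.
\]
Regard each equation $e$ as an affine condition on the values of $u$ at three sets $v_1(e),v_2(e),v_3(e)$, with repetitions if necessary. Identify the subsets of $\N$, and also the equations, with Borel subsets of $[0,1]$. Let $a\in[0,1]$ observe $x_1$ and $b\in[0,1]^3$ observe $x_2$. At $x=(v,e)$, require that $b$ satisfy $e$ and that $a=b_r$ whenever $v=v_r(e)$. Let $\ell=0$ when all requirements hold, and $\ell=\infty$ otherwise.

The function $u_N(A)=\mathbf 1\{N\in A\}$ gives a Borel policy $h_N$ by $a=u_N(v)$ and $b_r=u_N(v_r(e))$. At each $x$, its loss is zero for all large $N$. Given $\P$, weak compactness in $L^2(\P;\R^4)$ and Mazur's lemma give convex combinations of $h_N,h_{N+1},\dots$ that converge $\P$-a.s. Their coordinatewise upper limit is a Borel policy with zero loss $\P$-a.s. Hence $\cL(1)=0$.

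If $\cU(1)=0$, some universally measurable policy has finite worst-case loss. Every point is an atom of some measure in the ball, so this policy has zero loss everywhere. Its rule for $a$ satisfies all the equations and is a medial limit. \qed

\section{Proof of Theorem~\ref{thm:causal}}\label{app:causal}

\subsection*{Part (I)}

Here $\cL$ refers to the causal ball, and we may assume $\cL(\rho)<\infty$. The proof of Lemma~\ref{lem:conc} gives $\lambda\ge0$ such that, with $D=\cL(\rho)-\lambda\rho$,
\begin{equation}\label{cD}
V(\P)-\lambda\E_\gamma[c]\le D\qquad\text{for every causal }\gamma\in\Gamma(\hP,\P)\text{ of finite cost}.
\end{equation}
Put $R(h,\gamma)=\E_\gamma[\ell(X,h(X))]-\lambda\E_\gamma[c]$. It suffices to find $h\in\cH$ with $R(h,\gamma)\le D$ for all these $\gamma$. Set $\ell(x,a)=\infty$ for $a\in\Rbar^I\setminus\R^I$. Then $\ell(x,\cdot)$ is lower semi-continuous on $\Rbar^I$.

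\emph{Step 1: A free policy.} Let $\Gamma_0$ be the convex set of causal couplings with first marginal $\hP$, finite cost, and second marginal carried by a countable set. For $\gamma\in\Gamma_0$, the function $R(\cdot,\gamma)$ is defined and lower semi-continuous on the compact space $\Pi$ of extended free policies. We claim that some $h^0\in\Pi$ satisfies $R(h^0,\gamma)\le D$ for all $\gamma\in\Gamma_0$.

Otherwise, compactness gives $\epsilon>0$ and $\gamma_1,\dots,\gamma_n\in\Gamma_0$ with $\max_jR(h,\gamma_j)>D+\epsilon$ for all $h$. Let $\cH'$ be the convex set of Borel policies for which all $R(h,\gamma_j)$ are finite. It is nonempty, by \eqref{cD} for the average of the $\gamma_j$. Separation in $\R^n$ gives a probability vector $\theta$ with $\sum_j\theta_jR(h,\gamma_j)\ge D+\epsilon$ on $\cH'$. The functions $R(\cdot,\gamma_j)$ are bounded below, so we can make all $\theta_j$ positive at the price of replacing $\epsilon$ by $\epsilon/2$. The inequality then holds on all of $\cH$. This contradicts \eqref{cD} for $\sum_j\theta_j\gamma_j$.

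\emph{Step 2: Continuation values.} Let $\cZ^t=\cX_1\times\dots\times\cX_t$, with $\cZ^0$ a point. Keep the product topology on $\cZ^T$. Going backward in $t$, use (F3) to refine the topology of $\cZ^t$ so that $\kappa_t:\cZ^t\to\mathcal P(\cZ^{t+1})$ is weakly continuous. The operator $\kappa_t\Phi(z)=\int\Phi\,d\kappa_t(z,\cdot)$ then preserves nonnegative lower semi-continuous functions.

Let $f(x)=\ell(x,h^0(x))$. Put $\Psi_T(z;x)=f(x)$ and, for $t=T,\dots,1$,
\[
\Phi_t(z;x_{<t})=\sup_{x_t}\{\Psi_t(z;x_{\le t})-\lambda c_t(z_t,x_t)\},\qquad
\Psi_{t-1}(\cdot\,;x_{<t})=\kappa_{t-1}\Phi_t(\cdot\,;x_{<t}).
\]
These functions are nonnegative, as the choice $x_t=z_t$ shows. They are lower semi-continuous in $z$, although $f$ may not be measurable.

We claim that $\Psi_0\le D$. Replace $f$ by $\min\{f,M\}$ and $\lambda$ by $\lambda+1/M$. The modified functions take values in $[0,M]$ and increase to the original ones as $M\to\infty$, so it suffices to bound the modified $\Psi_0$. On a second countable space, the supremum of a family of lower semi-continuous functions is the supremum of a countable subfamily. We can therefore successively choose Borel maps $\xi_t:\cZ^t\to\cX_t$ with countable range such that $\xi_t(z)$ is $\epsilon$-optimal in the modified $\Phi_t(z;\xi_{<t}(z))$. The cost of each such move is at most $M(M+\epsilon)$. Hence the law $\gamma$ of $(\hX,\xi(\hX))$ belongs to $\Gamma_0$. Taking expectations stage by stage, the modified $\Psi_0$ is at most
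\[
\E_\gamma[\min\{f(X),M\}]-(\lambda+1/M)\E_\gamma[c]+T\epsilon\le R(h^0,\gamma)+T\epsilon\le D+T\epsilon.
\]
This proves the claim.

\emph{Step 3: Continuation values as decisions.} Let $(O^t_k)_{k\ge1}$ list a countable base of nonempty open subsets of $\cZ^t$. For $b^t\in[0,\infty]^{\N}$, define lower semi-continuous functions on $\cZ^t$ by
\[
[b^t]_n=\max_{k\le n}\ \min\{b^t_k,n\}\,\mathbf 1_{O^t_k},\qquad [b^t]=\sup_n\,[b^t]_n.
\]
Introduce additional decisions $b^t_k\in[0,\infty]$ that observe $x_{<t}$, for $1\le t\le T$ and $k\ge1$. The enlarged family of observations is well-ordered. At each $x$, impose for all $n,k$ the constraints
\begin{equation}\label{code}
\begin{aligned}
\kappa_0[b^1]_n&\le D,\\
\inf_{z\in O^t_k}\big\{\kappa_t[b^{t+1}]_n(z)-\lambda c_t(z_t,x_t)\big\}&\le b^t_k\qquad(1\le t<T),\\
\inf_{z\in O^T_k}\big\{\min\{\ell(x,a),n\}-\lambda c_T(z_T,x_T)\big\}&\le b^T_k.
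\end{aligned}
\end{equation}
The left sides of the first two lines are upper semi-continuous in $(x,b)$. For fixed $x$, each is either identically $-\infty$ or Lipschitz in finitely many truncated coordinates of $b$. The left side of the last line is $\min\{\ell(x,a),n\}$ plus an upper semi-continuous function of $x$. Thus \eqref{code} defines a Borel set with compact sections in $(a,b)$.

The extended free policy $a=h^0(x)$, $b^t_k=\inf_{O^t_k}\Phi_t(\cdot\,;x_{<t})$ satisfies \eqref{code}, because $[b^t]_n\le\Phi_t(\cdot\,;x_{<t})$ and $\Psi_0\le D$. Proposition~\ref{prop:sel}, with $W=\cX$, gives an extended Borel solution $(h,b)$.

\emph{Step 4: Verification.} Each expression in braces in \eqref{code} is lower semi-continuous in $z$. Its value at $z$ is therefore the supremum of its infima over the basic neighborhoods of $z$. Letting $n\to\infty$, we obtain, for all $z$ and $x$,
\begin{gather*}
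\kappa_0[b^1]\le D,\qquad
\kappa_t[b^{t+1}(x_{\le t})](z)\le[b^t(x_{<t})](z)+\lambda c_t(z_t,x_t)\quad(1\le t<T),\\
\ell(x,h(x))\le[b^T(x_{<T})](z)+\lambda c_T(z_T,x_T).
\end{gather*}
All terms are jointly Borel. Under a causal coupling,
\[
\E\big[[b^{t+1}(X_{\le t})](\hX_{\le t+1})\big]=\E\big[\kappa_t[b^{t+1}(X_{\le t})](\hX_{\le t})\big].
\]
Chaining the inequalities gives $\E_\gamma[\ell(X,h(X))]\le D+\lambda\E_\gamma[c]$. Replacing infinite values of $h$ by $0$ cannot increase the loss. This proves (I).

\subsection*{Part (II)}

Sufficiency follows from (I). If $\cS$ is not a chain, Case 1 of Theorem~\ref{thm:nec} gives a gap, since $(1-\theta)\hP+\theta\delta_x$ is reached by a mixture of the identity and a constant map, both of which are causal.

Otherwise, some $S\in\cS$ is incomparable with some $J_t$. Choose $j\in J_t\setminus S$ and $j'\in S\setminus J_t$. Coordinate $j$ is hidden and belongs to an earlier stage than the observed coordinate $j'$.

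For a triple $\mathbf u=(u^1,u^2,u^3)$ of functions on $\Omega$, consider the expressions
\[
\pm\Big(\sum_ru^r(v_r(e))-1\Big)\quad(e\text{ an edge}),\qquad
\pm\big(u^r(v)-u^1(v)\big)\quad(v\in\Omega,\ r=2,3).
\]
They are indexed by an uncountable standard Borel space $\Theta$. Each can be written as
\[
\tau_\theta(\mathbf u)=\sum_{r=1}^3\alpha_r(\theta)\,u^r(v_r(\theta))-\beta(\theta),
\]
with Borel maps $v_r:\Theta\to\Omega$ and $\alpha_r,\beta:\Theta\to\{-1,0,1\}$. For each $\theta$, we have $\tau_\theta(u_N,u_N,u_N)=0$ for all large $N$. If $\sup_\theta\tau_\theta(\mathbf u)\le\eta$, then $u^1$ satisfies every equation \eqref{edge} up to $3\eta$. By Lemma~\ref{lem:forest},
\begin{equation}\label{tests}
\sup_\theta\tau_\theta(\mathbf u)\ge1/15\qquad\text{for every Borel }\mathbf u.
\end{equation}

Let $\delta=1/3000$ and $z_r=(r-1)/3$ for $r=1,2,3$. Fix Borel injections $\iota:\Theta\to[0,\delta]$ and $\iota_r:\Omega\to[z_r,z_r+\delta]$. Under $\hP$, let $\hX_{j'}=z_R$ with $R$ uniform on $\{1,2,3\}$, and let all other coordinates be $0$. Take $\rho=2\delta^p$. There is one decision $a\in[0,1]$, which observes $S$. Define
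\begin{equation}\label{closs}
\ell(x,a)=4+3\alpha_r(\theta)a-\beta(\theta)\qquad\text{if }x_j=\iota(\theta)\text{ and }x_{j'}=\iota_r(v_r(\theta)),
\end{equation}
and $\ell(x,a)=0$ at all other $x$. The loss lies in $[0,8]$. It is infinite for $a\notin[0,1]$, so we need only consider policies with values in $[0,1]$.

Given a Borel policy, let $u^r(v)$ be its action when $x_{j'}=\iota_r(v)$ and the other observed coordinates are $0$. For fixed $\theta$, the perturbation $X_j=\iota(\theta)$, $X_{j'}=\iota_R(v_R(\theta))$ is causal and costs at most $\rho$. Its expected loss is $4+\tau_\theta(\mathbf u)$. By \eqref{tests}, the left side of \eqref{M} is at least $4+1/15$.

Now let $\P$ be in the causal ball, and take a causal coupling of cost at most $3\delta^p$. Causality makes $X_j$ independent of $R$. The event that $X_{j'}$ lies in the range of some $\iota_r$ with $r\ne R$ requires a move of length at least $1/6$. Its probability is at most $3(6\delta)^p\le18\delta$. Use the policy that plays $u_N(v)$ when $x_{j'}=\iota_r(v)$ for some $r$, and $0$ otherwise. Outside that event, its loss is at most
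\[
4+3\alpha_R(\theta)u_N(v_R(\theta))-\beta(\theta)
\]
when $X_j=\iota(\theta)$, and is $0$ when $X_j\notin\iota(\Theta)$. The displayed quantity is nonnegative and has conditional mean $4+\tau_\theta(u_N,u_N,u_N)$ given $X_j$. Dominated convergence gives $V(\P)\le4+144\delta<4+1/15$. This proves (II).

\subsection*{Part (III)}

Let $\cX=[0,1]^3$ with one coordinate per stage, and identify $\Theta$ with $(0,1)$ by a Borel isomorphism. Under $\hP$, let $\hX_1$ be uniform on $[0,1)$, let $\hX_2=z_R$ be independent of it, and let $\hX_3=0$. Let $c(\hx,x)=0$ if $x=\hx$, or if $\hx_2=z_r$ and
\[
x=\big((\hx_1+\theta)\bmod1,\ \iota_r(v_r(\theta)),\ \theta\big)\qquad\text{for some }\theta\in(0,1).
\]
Let $c=\infty$ otherwise. Use the loss \eqref{closs} with the conditions $x_3=\theta$ and $x_2=\iota_r(v_r(\theta))$. The decision observes $(x_1,x_2)$.

Under a causal coupling of finite cost, $X_3=(X_1-\hX_1)\bmod1$ is independent of $R$. The policies built from $u_N$ give $V(\P)\le4$, as in Part (II). On the other hand, for fixed $\theta$ the displayed map is causal and costs nothing, and it makes $X_1$ uniform and independent of $R$. A Borel policy $h$ with values in $[0,1]$ then has expected loss $4+\tau_\theta(\mathbf u)$, where $u^r(v)=\int_0^1h(x_1,\iota_r(v))\,dx_1$ is Borel. By \eqref{tests}, its worst-case loss is at least $4+1/15$. \qed

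\end{document}
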